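# Growth of the effect graph determines the cost of feature selection in model-based reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a situation calculus Markov decision process, an action produces one of a few effects with known consequences. The effect probabilities depend on state features through an unknown model. We ask how much reward an agent must lose while discovering which features matter, when it gathers its own data and its world may change in every episode. For reversible effects, known bounded rewards, and $N$ candidate models that include the true one, we bound the regret over $T$ episodes in terms of the growth series of the effect graph. The bound has no dependence on the number of states and no further dependence on the horizon.

For every such graph, the bound is optimal up to an absolute constant if the discount $\gamma$ is at least $1/2$, there are at least twice as many actions as effects, and $N$ exceeds a fixed polynomial in $T$ and the number of actions. The lower bound uses actions that end the episode. With more actions than effects, regret $O(\sqrt{T\log N})$ is attainable under ordinary discounting exactly when the growth series converges at $\gamma^2$. On a Cayley graph, learning that is polynomial in the horizon and $\log N$ is then possible exactly when the group is virtually nilpotent. The optimal agent enumerates the candidates. A convex variant for logistic models of bounded group lasso norm has regret of order $T^{3/4}$ up to logarithms on graphs of polynomial growth, with logarithmic dependence on the number of features.

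**Keywords:** Model-based reinforcement learning; Online feature selection; Transfer learning; Growth of groups

## 1. Introduction

A robot can compute far more features of its surroundings than it can afford to investigate. If only a few of them influence its actions, one would like the others to cost almost nothing. In supervised learning, the cost is logarithmic in their number. In reinforcement learning (RL), the agent must also travel to the places where a feature can be tested.

### 1.1. Feature selection in model-based reinforcement learning

Nguyen, Silander, Li and Leong [1] proposed the situation calculus MDP (CMDP) for this problem. As in relocatable action models [2], the agent predicts an *effect*, such as "moved left", instead of a next state. Its predictors, called *views*, are sparse multinomial logistic models. A view refers only to features and effects, so it can be transferred between worlds with different states.

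The analysis in [1] bounds the prediction regret of the view learner and relates parameter error to loss of value. Convergence to a good policy is obtained for independent, identically distributed data. The authors note that their exploration rule comes with no PAC guarantee.

### 1.2. The role of geometry

This leaves open whether an agent that gathers its own data can ignore irrelevant features at logarithmic cost. Lower bounds for sparse RL suggest that it cannot [3]. They hide one useful feature in one of very many places, all close to the start.

A CMDP limits the number of such places. Its effects define a known graph, and in a grid only polynomially many states lie within a given distance. We show that the growth of this graph determines the worst-case cost of feature selection.

### 1.3. A characterization

Throughout, effects are reversible and rewards are known and bounded. The lower bounds assume more actions than effects, and use the spare actions to end an episode. The results are:

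- A formula for the minimax regret over classes of $N$ candidate models. It holds up to absolute constants for every effect graph and every discount $\gamma\ge1/2$, given twice as many actions as effects and polynomially large $N$ (Theorem 1).
- A bound on the difference in value between two models in terms of what one exploratory policy observes, with no additional horizon factor (Theorem 2).
- A regret bound for a convex learner of logistic views with bounded group lasso norm. It allows dependent data and approximately logistic dynamics (Theorem 4).
- A sharp threshold for $\sqrt T$ regret, and an algebraic description of the effect groups that allow polynomial learning (Corollaries 3 and 4).

Section 2 defines the problem and Section 3 states the characterization. Section 4 presents the algorithms. Section 5 gives the lower bound and its consequences. Related work and limitations follow, and the appendices contain the proofs not given in the text.

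## 2. Background

There are $A$ actions and a set $E$ of $K\ge2$ effects. A known map sends a state $s$ and an effect $e$ to a state $s\cdot e$. This defines the *effect graph*, which may be infinite. We assume that it is *reversible*: if $s'=s\cdot e$, then $s=s'\cdot e'$ for some $e'$. The effect probabilities need not be reversible, and may be zero.

A *world* specifies a start state $s_0$, a feature vector $x(s)$ at every state, a set of terminal steps $(s,a,e)$, and rewards $R(s,a,e)$. Exits and traps are special cases of terminal steps. We write $|s|$ for the graph distance from $s_0$ to $s$.

A *model* assigns an effect distribution to each feature vector and action. In a given world we write it as $P(e\mid s,a)$. The logistic models of [1] are

$$P_W(e\mid s,a)\propto\exp\langle W^a_e,x(s)\rangle,\qquad x(s)\in[-1,1]^d,$$

with one $K\times d$ matrix $W^a$ per action. Such a model is *$k$-sparse* if each $W^a$ has at most $k$ nonzero columns.

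The agent plays $T$ episodes under one unknown model. Before each episode it is shown a world, which may be chosen adversarially from the past.

Discounting can mean that later rewards matter less, or that the episode may be interrupted. We allow both. The reward at step $t=0,1,\dots$ is weighted by $\beta^t$, and after each step the episode survives with probability $\rho$. Here $\beta,\rho\in(0,1]$ and

$$\gamma=\beta\rho<1.$$

The expected return is the usual $\gamma$-discounted value. *Ordinary discounting*, as in [1], is the case $\rho=1$. Episodes may then be infinite, but our agents learn only from an almost surely finite prefix.

We assume $|R|\le1$ on terminal steps and $|R|\le1-\gamma$ on other steps. Every $\gamma$-discounted sum of rewards then lies in $[-1,1]$.

The *regret* is the expected sum, over episodes, of the optimal value minus the agent's return. The minimax regret of a class of models is the least worst-case regret of an agent that knows the true model is in the class. Let $\mathrm{Reg}^*(N,T)$ be its supremum over classes of $N\ge2$ models. The letter $C$ denotes absolute constants.

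## 3. The growth series and the minimax regret

Let $b_r$ be the largest size of a ball of radius $r$ in the effect graph. Define

$$z=\beta\gamma,\qquad Z_r=\max_{s_0}\sum_{|s|\le r}z^{|s|},\qquad Z_{-1}=0.$$

Thus $Z_r$ is a partial sum of the growth series at $z$. Put

$$\Phi(L)=\inf_{r\ge-1}\Big\{\sqrt{AZ_rTL}+T\gamma^{r+1}\Big\}.\tag{1}$$

**Theorem 1** (Minimax regret). *For every reversible effect graph,*

$$\mathrm{Reg}^*(N,T)\le C\,\Phi(\log N).$$

*If also $\gamma\ge1/2$, $A>K$ and $N\ge2^{16}(AT)^6$, then*

$$\mathrm{Reg}^*(N,T)\ge\tfrac1{100}\sqrt{1-K/A}\;\Phi(\log N).$$

The proof is completed in Appendix C. The following calculation explains the value of $z$.

To be worth $\varepsilon$ at the start, a change of probability at distance $r$ must have size about $\varepsilon\gamma^{-r}$. An attempt to inspect it arrives with probability $\rho^r$, and so yields information about $\rho^r\varepsilon^2\gamma^{-2r}=\varepsilon^2z^{-r}$. Checking one such place takes about $z^r/\varepsilon^2$ episodes.

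The two meanings of discounting therefore give the same values but different learning costs. Ordinary discounting has $z=\gamma^2$, while pure interruption has $z=\gamma$.

## 4. A view learning algorithm

### 4.1. Planning with a distance-weighted barrier

Fix a radius $r\ge0$, and let $U$ be the ball of radius $r$ around the current start. In the *truncated* problem, a run ends at a terminal step or on leaving $U$. Truncation changes the value of any policy by at most $\gamma^{r+1}$. We write $V_P^\pi$ for the truncated value at $s_0$.

Suppose a predictor supplies effect distributions $\hat P$ on $U$. Let $U_0\subseteq U$ be the set of states reachable under $\hat P$. Define the discounted occupancy

$$\mu^\pi(s,a)=\mathbb E^\pi_{\hat P}\sum_t\gamma^t\mathbf 1\{s_t=s,a_t=a\},$$

where the run is truncated but not interrupted. These occupancies form a polytope on which $V_{\hat P}^\pi$ is linear. For $\lambda>0$, the agent solves the concave program

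$$\max_{\mu^\pi}\quad V^\pi_{\hat P}+\lambda\sum_{s\in U_0,\,a}z^{|s|}\log\mu^\pi(s,a).\tag{2}$$

This is the barrier planner of Levy et al. [4], with weights chosen from the geometry.

The solution $\hat\mu$ is positive on $U_0$. It is the occupancy of the stationary policy $\hat\pi(a\mid s)\propto\hat\mu(s,a)$, which we extend uniformly outside $U_0$. Define

$$\Gamma(\pi)=\sum_{s\in U_0,\,a}z^{|s|}\frac{\mu^\pi(s,a)}{\hat\mu(s,a)}.$$

Then $\Gamma(\hat\pi)\le AZ_r$. First-order optimality in (2) gives, for every $\pi$,

$$V^\pi_{\hat P}-V^{\hat\pi}_{\hat P}\le\lambda\big(AZ_r-\Gamma(\pi)\big).\tag{3}$$

### 4.2. Recording experience

The agent follows $\hat\pi$ for the whole episode, but learns from a prefix called the *record*. The first step is always recorded. After a nonterminal step from $s$ to $s'\in U$, recording continues with probability

$$\sigma(s,s')=\rho\,\beta^{\,1+|s|-|s'|}\le\rho.$$

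After any other step it stops. The factor $\rho$ is the survival of the episode, and the agent supplies the rest by tossing a coin.

Along a truncated run, step $t$ is recorded with probability $\gamma^t\beta^{-|s_t|}$. Under $\hat P$, the expected number of recorded visits to $(s,a)$ is therefore

$$q(s,a)=\beta^{-|s|}\hat\mu(s,a).\tag{4}$$

However the effects are generated, the length $\ell$ of the record satisfies $\Pr(\ell>t)\le\gamma^{\max(t-r,0)}$. With $\Lambda=r+1/(1-\gamma)$, this gives

$$\mathbb E\ell\le\Lambda,\qquad\mathbb E\ell^2\le2\Lambda^2.\tag{5}$$

**Algorithm 1** Learning with a distance-weighted barrier.

```
Input: radius r, barrier weight λ, an effect predictor
for each episode do
    Receive the world and compute the ball U
    Obtain the predicted effect distributions on U
    Solve (2) and follow the resulting policy
    Update the predictor with the record
end for
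```

To compare $\hat P$ with a model $P$, let

$$h(s,a)=1-\sum_e\sqrt{P(e\mid s,a)\hat P(e\mid s,a)}$$

be their squared Hellinger distance. Their discrepancy on one record is

$$I=\mathbb E^{\hat\pi}_{\hat P}\Big[1-\prod_{t<\ell}\big(1-h(s_t,a_t)\big)\Big].$$

**Theorem 2** (Difference in value). *For every $P$ and every stationary policy $\pi$,*

$$\big|V_P^\pi-V_{\hat P}^\pi\big|\le120\sqrt{(1+\Gamma(\pi))\,I}.$$

**Proof sketch.** The discrepancy $I$ saturates at one, so it does not directly control errors in regions where $\hat\pi$ lingers. We treat the recorded occupancies as electrical conductances. An energy identity and loop erasure show that no policy with small $\Gamma$ is likely to reach a region of large discrepancy. Elsewhere a variance bound applies. The full proof is in Appendix A. □

### 4.3. Scoring the views

For a finite class $\{P_\theta\}$, candidates are scored by half their cumulative log-score. The prediction is a weighted median. A mean would let an unlikely candidate add a small error at every step of a long record.

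**Algorithm 2** The median predictor.

```
Initialize p(θ) = 1/N
Predict at (s,a):
    For each candidate distribution at (s,a), find the smallest
      closed Hellinger ball around it that has p-weight at least 2/3
    Return the distribution whose ball has the least radius
Update:
    Multiply p(θ) by the square root of the probability that θ
      assigns to the recorded effects, and normalize
```

**Theorem 3** (Regret bound). *Suppose the true model is one of $N$ candidates. With $\lambda=\sqrt{\log N/(AZ_rT)}$, Algorithms 1 and 2 have regret at most*

$$C\sqrt{AZ_rT\log N}+2T\gamma^{r+1}.$$

The proof is in Appendix B.

The theorem also covers a library of views. Suppose there are $J$ tasks with known boundaries, and each action has an unknown library of $M$ views drawn from $N_0$ possibilities. Each task uses an arbitrary choice of one view per action, fixed in advance. Treating the task index as a feature gives $\log N\le A(M\log N_0+J\log M)$. The cost of discovering a view is thus counted once, however many worlds use it.

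### 4.4. A convex learner for logistic views

Algorithm 2 enumerates the candidates. To avoid this, we can predict with $P_W$ and update $W$ by exponentiated gradient [5] on the log-loss of the record. This is dual averaging, as in [1], with entropy in place of the Euclidean regularizer.

**Theorem 4** (Group lasso models). *Suppose some $W^*$ satisfies $\sum_{a,i}\|W^{*a}_{\cdot i}\|_2\le B$ and*

$$\mathrm{KL}\big(P(\cdot\mid s,a)\,\|\,P_{W^*}(\cdot\mid s,a)\big)\le\xi$$

*at every state and action of every world, where $B$ and $\xi$ are known. Put*

$$L=B\Lambda\sqrt{KT\log(2AKd)}+\xi\Lambda T.$$

*Algorithm 1 with exponentiated gradient and $\lambda=\sqrt{L/(AZ_rT)}$ has regret at most*

$$C\sqrt{AZ_rTL}+2T\gamma^{r+1}.$$

*Besides acting and counting the recorded steps, each episode needs $O(AKd\,b_r)$ arithmetic operations and one concave program with at most $Ab_r$ variables.*

The proof is in Appendix B. On a graph of polynomial growth, the choice $r=\lceil\log T/(1-\gamma)\rceil$ makes all these sizes polynomial. When $\xi=0$, the regret is then of order $T^{3/4}$ up to logarithms.

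## 5. The lower bound and case studies

### 5.1. One relevant feature among many

**Theorem 5** (Lower bound). *Let $A>K$, $r\ge0$ and $N\ge\max\{2^{16},(Ab_r)^4z^{-2r}\}$. There are $N$ models and a distribution over worlds such that, with independently drawn worlds, every agent has regret at least*

$$\tfrac1{50}\min\Big\{\sqrt{(A-K)Z_rT\log N},\;T\gamma^r\Big\}$$

*under one of the models. The models are 2-sparse logistic models with $1+(A-K)N$ features and weights bounded by $\log(8K(r+1))$.*

The proof is in Appendix C, as is the proof of the next consequence.

**Corollary 1** (Feature selection). *Fix $A>K$ and $k\ge2$. Suppose*

$$\gamma\ge\tfrac12,\qquad B\ge\log\frac{16KT}{1-\gamma},\qquad d\ge2^{17}\Big(\frac{ABT}{1-\gamma}\Big)^7.$$

*The minimax regret for $k$-sparse logistic models with entries in $[-B,B]$ is $\Theta(\Phi(\log d))$, with constants depending only on $A$ and $k$.*

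### 5.2. Grid navigation

**Corollary 2** (Grids). *On $\mathbb Z^n$, let the effects be the unit moves and staying in place. Suppose $A\ge2K$, $\gamma\ge1/2$ and $N\ge c_nA^4(1-\gamma)^{-4n}$ for a suitable constant $c_n$. Then, with constants depending only on $n$,*

$$\mathrm{Reg}^*(N,T)=\Theta\left(\min\left\{T,\sqrt{\frac{AT\log N}{(1-\gamma)^n}}\right\}\right).$$

**Proof.** The growth series equals $((1+z)/(1-z))^n\le(2/(1-\gamma))^n$, so Theorem 1 gives the upper bound. For the lower bound, apply Theorem 5 with $r=\lfloor1/(1-\gamma)\rfloor$. Then $\gamma^r\ge1/4$, $z^r\ge1/16$ and $Z_r\ge b_r/16$, while $b_r=\Theta((1-\gamma)^{-n})$. □

### 5.3. Exponential growth

For a vertex-transitive graph, let $g=\lim_r b_r^{1/r}$ be the growth rate.

**Corollary 3** (Threshold). *Fix the graph, $A>K$, and $\beta,\rho$ with $\gamma\ge1/2$.*

1. *$\mathrm{Reg}^*(N,T)=O(\sqrt{T\log N})$ uniformly in $N$ and $T$ if and only if $\sup_rZ_r<\infty$.*
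2. *If the graph is vertex-transitive and $N=2^{16}(AT)^6$, then $\mathrm{Reg}^*(N,T)=T^{\alpha+o(1)}$, where*

$$\alpha=\begin{cases}\dfrac12,&gz\le1,\\[6pt]1-\dfrac{\log(1/\gamma)}{\log(g/\rho)},&gz>1.\end{cases}$$

**Proof.** In part 1, sufficiency follows from Theorem 1. For necessity, fix $r$ and take $N$ and then $T$ large in Theorem 5.

For part 2, $Z_r$ lies between $\max_{j\le r}b_jz^j$ and $r+1$ times that quantity. Hence $Z_r=\max(1,gz)^re^{o(r)}$. Only radii $r=O(\log T)$ matter in (1). If $gz\le1$, this gives exponent $1/2$. Otherwise the two terms balance when $(g/\rho)^r=T^{1+o(1)}$. □

### 5.4. Effect groups

**Corollary 4** (Polynomial learning). *Let the effect graph be a Cayley graph of a finitely generated group. Fix $A>K$, and take either $\rho=1$ or $\beta=1$. The following are equivalent.*

1. *There are $c_1,c_2>0$ such that, for all $\gamma\ge1/2$, $N$ and $T$,*
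$$\mathrm{Reg}^*(N,T)\le c_1\Big(\frac{\log N}{1-\gamma}\Big)^{c_1}T^{1-c_2}.$$
2. *The group has a nilpotent subgroup of finite index.*

**Proof.** By the theorems of Gromov [6] and Wolf [7], condition 2 holds exactly when $b_r$ is bounded by a polynomial in $r$. In that case $\sup_rZ_r$ is polynomial in $1/(1-\gamma)$, and Theorem 1 gives condition 1.

Conversely, for $r\ge2$ take $\gamma=1-1/r$, $T=b_r$ and $N=2^{16}(Ab_r)^4$. Then $\log N=O(r)$, $\gamma^r\ge1/4$ and $z^r\ge1/16$. Theorem 5 gives regret at least $b_r/200$. Condition 1 now bounds $b_r^{c_2}$ by a polynomial in $r$. □

## 6. Related work

### 6.1. Learning transition models

Structure learning algorithms for factored MDPs have bounds polynomial in the number of candidate parent sets [8–10]. Regret bounds for multinomial logistic MDPs, from Hwang and Oh [11] to the minimax results of Boudart, Gaillard and Rudi [12], are polynomial in the feature dimension.

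Hao et al. [3] show that sparsity alone does not remove this dependence. Golowich, Moitra and Rohatgi [13] obtain logarithmic dependence in sparse linear MDPs with few actions. Their transition kernels have low rank, which local moves on a large grid do not.

### 6.2. Learning across changing worlds

A sequence of worlds is a contextual MDP. Algorithm 1 follows the reduction from decisions to online prediction developed in [14–16]. Its closest predecessor is the algorithm of Levy et al. [4]. For a finite class, $S$ states and horizon $H$, their regret is $\tilde O(H^{2.5}\sqrt{SAT(\log N+H)})$, with rewards in $[0,1]$ at each step. Recent work studies sharper bounds for stochastic contexts [17,18].

Applying a bound of this form to a ball already gives a polynomial guarantee on grids. It loses powers of the horizon, however, and gives an exponent above $1/2$ whenever $g>1$. Coverability [19] weights a state by the chance of reaching it, which leads to the growth series at $\gamma$. Under ordinary discounting, Theorem 1 shows that the correct argument of the series is $\gamma^2$. Wang et al. [20] remove polynomial horizon dependence from model-based RL, but use an eluder dimension, which can be linear in the number of candidates.

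### 6.3. Planning and proof techniques

The threshold at branching factor $\gamma^{-2}$ appears in the work of Bubeck and Munos [21] on open-loop planning in trees. Leurent and Maillard [22] study the benefit of merging states during planning. Our results concern learning from features under stochastic dynamics, on arbitrary reversible graphs and with constants uniform in the discount.

The proofs borrow several ideas: the method of random paths for electrical networks [23], total variance arguments [24], Hellinger processes [25], medians in metric spaces [26], and tempered posteriors [27]. The lower bound is related to contextual bandit constructions [28], especially the random advice of Marinov and Zimmert [29].

## 7. Discussion

The characterization is a worst-case statement over feature layouts. Favorable features can make learning easy even on a tree. The matching lower bound also needs spare actions and a large class, and we do not determine the minimax regret for small $N$ or for $A\le K$.

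The main unresolved issue is computation. The optimal agent enumerates a discretization of the sparse models, which takes time exponential in $Ak$. The convex learner avoids this, but our bound for it is only of order $T^{3/4}$. We do not know whether the optimal rate can be attained in polynomial time for arbitrary features.

As in [1], the agent sees the features of the states it plans over, and knows what each effect does. Without this knowledge the growth of the graph need not control the regret.

## 8. Conclusions

Predicting effects was introduced as a compact way to describe transition models. It also limits the number of places where a relevant feature can be hidden. Under the conditions of Theorem 1, the growth series measures this limit up to a constant factor. On grids, and on all virtually nilpotent effect groups, an exploring agent can select features at a cost logarithmic in their number and polynomial in the horizon.

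## Appendix A. Proof of Theorem 2

If $I\ge1/4$, the claim follows because values lie in $[-1,1]$. Assume $I<1/4$.

**Step 1: an energy identity.** Consider the recorded chain of $\hat\pi$ under $\hat P$, with an absorbing state entered when recording stops. For $s\in U_0$, let $f(s)$ be the expectation of $\prod_t(1-h(s_t,a_t))$ when this chain starts at $s$. Set $f=1$ at the absorbing state. Then $f(s_0)=1-I$.

Write $f'$ for the value of $f$ at the next state, and $F_{s,a}=\mathbb E[f'\mid s,a]$. By definition,

$$f(s)=\sum_a\hat\pi(a\mid s)(1-h(s,a))F_{s,a}.$$

Consequently,

$$\mathbb E[f'^2\mid s]-f(s)^2=\sum_a\hat\pi(a\mid s)\Big(\mathbb E[(f'-f(s))^2\mid s,a]+2h(s,a)f(s)F_{s,a}\Big).$$

Sum this identity along the record, which has finite expected length. The left side telescopes to $1-f(s_0)^2\le2I$. Since $hf^2\le(f-F)^2+2hfF$ for $h\in[0,1]$, we obtain

$$\sum_{s,a}q(s,a)\,\mathbb E[(f'-f(s))^2\mid s,a]\le2I,\qquad\sum_{s,a}q(s,a)h(s,a)f(s)^2\le2I.\tag{A.1}$$

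Let $\mathcal B=\{s\in U_0:f(s)<1/2\}$. Then

$$\sum_{s\notin\mathcal B,\,a}q(s,a)h(s,a)\le8I.\tag{A.2}$$

**Step 2: reaching $\mathcal B$.** From now on, expectations refer to the truncated, uninterrupted run of $\pi$ under $\hat P$. Write $\Gamma=\Gamma(\pi)$. A stopping time is infinite if the run ends first, and sums over time stop when the run ends.

Let $\tau_1$ be the hitting time of $\mathcal B$. If it is finite, erase the loops of the path up to $\tau_1$. Since $f(s_0)>3/4$, the absolute changes of $f$ along the remaining steps sum to at least $1/4$. Put

$$y(s,a,e)=\mathbb E\big[\gamma^{\tau_1}\mathbf 1\{(s,a,e)\text{ is a remaining step}\}\big].$$

Each remaining step occurred before $\tau_1$, and the erased path leaves each state at most once. Therefore

$$y(s,a,e)\le\gamma\mu^\pi(s,a)\hat P(e\mid s,a),\qquad\sum_ey(s,a,e)\le\gamma^{|s|+1}.$$

In the first sum of (A.1), a nonterminal step within $U_0$ has weight

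$$\kappa(s,a,e)=q(s,a)\hat P(e\mid s,a)\sigma(s,s\cdot e)=\gamma\hat\mu(s,a)\hat P(e\mid s,a)\beta^{-|s\cdot e|}.$$

Reversibility gives $|s\cdot e|\ge|s|-1$. Summing over steps with $y>0$,

$$\sum\frac{y^2}{\kappa}\le\sum_{s,a}\frac{\mu^\pi(s,a)}{\hat\mu(s,a)}\beta^{|s|-1}\gamma^{|s|+1}=\rho\Gamma\le\Gamma.$$

By Cauchy–Schwarz and (A.1),

$$\mathbb E\gamma^{\tau_1}\le4\sum y(s,a,e)\,|f(s\cdot e)-f(s)|\le4\sqrt{2\Gamma I}.\tag{A.3}$$

**Step 3: a variance bound.** Write $h_t=h(s_t,a_t)$, and similarly for other functions. Let $\tau_2$ be the first $t$ with $h_0+\dots+h_{t-1}\ge1$, and let $\tau=\min(\tau_1,\tau_2)$. Then $\sum_{t<\tau}h_t\le2$.

Let $V(s)$ be the truncated value of $\pi$ under $P$ from $s$. Put $G=R+\gamma V'$, where $V'$ is the value at the next state, or zero if the run ends. Thus $|G|\le1$. Define

$$\delta(s,a)=\sum_e(\hat P-P)(e\mid s,a)\,G(s,a,e),\qquad v(s,a)=\operatorname{Var}_{\hat P}(G\mid s,a).$$

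Center $G$ at its mean under $\hat P$, and use

$$P-\hat P=\big(\sqrt P-\sqrt{\hat P}\big)^2+2\sqrt{\hat P}\big(\sqrt P-\sqrt{\hat P}\big).$$

Cauchy–Schwarz gives

$$|\delta|\le4h+2\sqrt{2hv}.\tag{A.4}$$

On a nonterminal step, convexity gives $G^2\le1-\gamma+\gamma V'^2$. Also $\mathbb E[G\mid s]=V(s)+\mathbb E[\delta\mid s]$. By Jensen's inequality over the action,

$$\mathbb E[v\mid s]\le1-\gamma+\Pr(\text{terminal step}\mid s)+\gamma\mathbb E[V'^2\mid s]-V(s)^2+2\mathbb E[|\delta|\mid s].$$

Fix a history ending in a state at time $t_0<\tau$. Let $X$ be the conditional expectation of $\sum_{t_0\le t<\tau}\gamma^{t-t_0}v_t$, which is finite. The event $\{t<\tau\}$ is determined before $a_t$ is chosen, so we may sum the last inequality with these weights.

The term $1-\gamma$, the terminal probabilities, and the telescoping values each contribute at most one. By (A.4) and Cauchy–Schwarz, the last term contributes at most $2(8+4\sqrt X)$. Hence $X\le19+8\sqrt X$, and so $X\le100$.

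Let $\nu\le\mu^\pi$ be the discounted occupancy before $\tau$. It vanishes on $\mathcal B$. A state $s$ cannot be visited before time $|s|$. Applying the preceding bounds at its first visit gives

$$\nu(s,a)v(s,a)\le100\gamma^{|s|},\qquad\nu(s,a)h(s,a)\le2\gamma^{|s|}.$$

**Step 4: conclusion.** By (4), $\nu/q\le\beta^{|s|}\mu^\pi/\hat\mu$. Therefore

$$\sum\nu^2v/q\le100\Gamma,\qquad\sum\nu^2h/q\le2\Gamma.$$

Cauchy–Schwarz and (A.2) yield

$$\sum\nu\sqrt{hv}\le\sqrt{800\Gamma I},\qquad\sum\nu h\le4\sqrt{\Gamma I}.$$

Thus $\sum\nu|\delta|\le96\sqrt{\Gamma I}$ by (A.4).

If $\tau=\tau_2<\infty$, then $\gamma^\tau\le\sum_{t<\tau}\gamma^th_t$. Together with (A.3), this gives $\mathbb E\gamma^\tau\le10\sqrt{\Gamma I}$.

Let $\hat V(s)$ be the truncated value of $\pi$ under $\hat P$. Unrolling both Bellman equations until $\tau$ gives

$$\hat V(s_0)-V(s_0)=\sum\nu\delta+\mathbb E\big[\gamma^\tau(\hat V-V)(s_\tau)\big].$$

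Its absolute value is at most $116\sqrt{\Gamma I}$. □

## Appendix B. Regret analysis

### B.1. Reduction to prediction

Let $\pi^*$ be a stationary optimal policy of the true truncated problem. Apply Theorem 2 to $\pi^*$ and to $\hat\pi$. Combine the results with (3) and the inequality $120\sqrt{uI}\le\lambda u+3600I/\lambda$. Since $AZ_r\ge1$,

$$V_P^{\pi^*}-V_P^{\hat\pi}\le4\lambda AZ_r+7200I/\lambda.$$

Writing $I_j$ for the discrepancy in episode $j$, the regret is at most

$$4\lambda AZ_rT+\frac{7200}{\lambda}\,\mathbb E\sum_jI_j+2T\gamma^{r+1}.\tag{B.1}$$

### B.2. Hellinger distance between records

For discrete laws, write $\mathsf H(\mathbb P,\mathbb Q)=1-\sum\sqrt{\mathbb P\mathbb Q}$. Its square root is a metric.

**Lemma 1.** *Let $\mathbb P,\mathbb Q$ be the laws of the record under one policy and two effect kernels $P,Q$. Let $h_t$ be the squared Hellinger distance between the kernels at step $t$. Put*

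$$F=\prod_{t<\ell}(1-h_t),\qquad D=\mathbb E_{\mathbb P}\min\Big(1,\sum_{t<\ell}h_t\Big).$$

*Then*

$$D/2\le\mathbb E_{\mathbb P}(1-F)\le10\,\mathsf H(\mathbb P,\mathbb Q),\qquad\mathsf H(\mathbb P,\mathbb Q)\le56D.$$

**Proof.** The first inequality follows from $1-e^{-u}\ge\min(1,u)/2$.

Let $\mathbb G$ be the law of the record under the kernel $\sqrt{PQ}/(1-h)$, defined arbitrarily where $h=1$. Then $\sqrt{\mathbb P\mathbb Q}=\mathbb GF$, so

$$\mathsf H(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb G}(1-F)\ge\sum\sqrt{\mathbb P\mathbb Q}\,(1-F).\tag{B.2}$$

Pointwise, $\mathbb P\le2\sqrt{\mathbb P\mathbb Q}+4(\sqrt{\mathbb P}-\sqrt{\mathbb Q})^2$. Multiplying by $1-F$ and summing proves the second inequality.

For the third, let $\tau$ be the first $t$ with $h_0+\dots+h_t>1/4$. This is determined before the effect at step $t$ is drawn. Let $\mathbb Q'$ use $Q$ before step $\tau$ and $P$ from then on. Put

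$$F'=\prod_{t<\min(\tau,\ell)}(1-h_t)\ge\tfrac34,\qquad Y=\sqrt{\mathbb Q'/\mathbb P},\qquad H'=\mathsf H(\mathbb P,\mathbb Q').$$

The identity in (B.2) also holds for history-dependent kernels. It gives $H'=\mathbb E_{\mathbb P}[Y(1-F')/F']$. Using $Y\le2+(Y-1)^2/4$ and $\mathbb E_{\mathbb P}(Y-1)^2\le2H'$, we find

$$H'\le\tfrac83D+\tfrac16H'.$$

Hence $H'\le4D$. Markov's inequality gives $\mathbb P(\tau<\infty)\le4D$, and so

$$\mathbb Q'(\tau<\infty)\le2\mathbb P(\tau<\infty)+4H'\le24D.$$

The laws $\mathbb Q$ and $\mathbb Q'$ agree on $\{\tau=\infty\}$, so $\mathsf H(\mathbb Q',\mathbb Q)\le24D$. The triangle inequality gives $\mathsf H(\mathbb P,\mathbb Q)\le2(4D+24D)$. □

### B.3. Proof of Theorem 3

Fix an episode. Let $\theta^*$ be the true candidate, and let $h^\theta(s,a)$ be the squared Hellinger distance between candidate $\theta$ and the truth.

At a pair $(s,a)$, let $u$ be the radius that Algorithm 2 computes around the true distribution. The chosen ball has radius at most $u$. Both balls have weight at least $2/3$, so they intersect, and $\sqrt{h(s,a)}\le2u$. By minimality of $u$, candidates of total weight at least $1/3$ lie at distance at least $u$ from the truth. These candidates satisfy $h^\theta(s,a)\ge h(s,a)/4$.

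Fix a record with $\sum_th_t>0$. Let $\varphi_\theta\in[0,1]$ be the fraction of $\sum_th_t$ contributed by steps with $h_t^\theta\ge h_t/4$. Then $\mathbb E_{\theta\sim p}\varphi_\theta\ge1/3$, and

$$\mathbb E_{\theta\sim p}\min\Big(1,\sum_th_t^\theta\Big)\ge\mathbb E_{\theta\sim p}\frac{\varphi_\theta}{4}\min\Big(1,\sum_th_t\Big)\ge\frac1{12}\min\Big(1,\sum_th_t\Big).$$

Let $\mathbb P,\hat{\mathbb P},\mathbb P_\theta$ be the laws of the record under the truth, the prediction, and candidate $\theta$. Three uses of Lemma 1, together with the last inequality, give

$$I\le10\,\mathsf H(\hat{\mathbb P},\mathbb P)\le560\,\mathbb E_{\mathbb P}\min\Big(1,\sum_th_t\Big)\le C\,\mathbb E_{\theta\sim p}\mathsf H(\mathbb P_\theta,\mathbb P).$$

The updated weights $p'$ satisfy

$$\log\frac{p'(\theta^*)}{p(\theta^*)}=-\log\mathbb E_{\theta\sim p}\sqrt{\mathbb P_\theta/\mathbb P}\ge1-\mathbb E_{\theta\sim p}\sqrt{\mathbb P_\theta/\mathbb P}.$$

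The right side has expectation $\mathbb E_{\theta\sim p}\mathsf H(\mathbb P_\theta,\mathbb P)$. Over all episodes, the left side sums to at most $\log N$. Hence $\mathbb E\sum_jI_j\le C\log N$, and (B.1) proves the theorem. □

### B.4. Proof of Theorem 4

The vector $W^*$ lies in the $\ell_1$ ball of radius $B\sqrt K$, which has $n_0=2AKd$ vertices. Run exponential weights on these vertices, with the linearized log-loss of the record, and predict with their weighted mean $W_j$.

We use the standard guarantee for exponential weights [30]. With rate $\eta$ and losses bounded in absolute value by $G_j$ in round $j$, the regret against any convex combination of vertices is at most

$$\frac{\log n_0}{\eta}+\frac\eta2\sum_jG_j^2.$$

Each gradient coordinate is at most $\ell_j$ in absolute value, so we may take $G_j=B\sqrt K\,\ell_j$. Choose $\eta=\sqrt{\log n_0/(B^2K\Lambda^2T)}$. By convexity and (5), the expected log-loss regret against $W^*$ is at most $2B\Lambda\sqrt{KT\log n_0}$.

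The expected excess log-loss of $W^*$ over the true dynamics is at most $\xi\Lambda T$. Therefore

$$\mathbb E\sum_j\mathrm{KL}(\mathbb P_j\|\hat{\mathbb P}_j)\le2L.$$

Since $\mathrm{KL}\ge2\mathsf H$, Lemma 1 gives $\mathbb E\sum_jI_j\le10L$. Now apply (B.1). Predictions and gradients are computed from the features and the counts of recorded steps in $O(AKd\,b_r)$ operations. □

## Appendix C. Lower bounds and the characterization

### C.1. Proof of Theorem 5

**Construction.** Choose a start $s_0$ attaining $Z_r$, and let $U$ be its ball of radius $r$. One feature is constantly one.

For each effect, reserve a *navigation* action that gives this effect logit $\log(8K(r+1))$ and all others logit zero. Navigation has reward zero, and is terminal only on leaving $U$. Apart from interruptions, any prescribed path of length at most $r$ is followed with probability at least $7/8$.

The other $A-K$ actions are *trials*. A trial is always terminal. It pays $+1$ if a fixed effect $e_1$ occurs and $-1$ otherwise.

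There is a feature $x_{\theta,a}$ for each candidate $\theta$ and each trial $a$. Under candidate $\theta$, trial $a$ gives $e_1$ the logit $\log(K-1)+2x_{\theta,a}(s)$, and all other effects logit zero. Its mean reward is $\tanh x_{\theta,a}(s)$. These models have the stated sparsity and weight bound.

A *site* is a pair $i=(s,a)$ with $s\in U$ and $a$ a trial. Write $|i|=|s|$, and put

$$\Omega=(A-K)Z_r,\qquad p_i=\frac{z^{|i|}}{\Omega},\qquad\varepsilon=\min\Big\{\frac{\gamma^r}{2},\frac18\sqrt{\frac{\Omega\log N}{T}}\Big\},\qquad\Delta_i=\varepsilon\gamma^{-|i|}\le\frac12.$$

The assumption on $N$ gives

$$\sum_i1/p_i\le(Ab_r)^2z^{-r}\le\sqrt N.\tag{C.1}$$

To draw a world, choose independently for each $\theta$ a site $i_\theta\sim p$ and a uniform sign $\zeta_\theta$. Set the feature of $\theta$ at that site to $\zeta_\theta\operatorname{artanh}\Delta_{i_\theta}$, which lies in $[-1,1]$. All its other feature values are zero.

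Let the true candidate $\theta^*$ be uniform. If its sign is positive, navigating to its site and trying it has value at least $7\varepsilon/8$. Otherwise, navigation alone has value zero. The expected optimal value is thus at least $7\varepsilon/16$.

**One episode.** Given the past and the current world, the agent's behavior up to its trial has the same law under all candidates. Let $\tau$ be the time of the trial, and define

$$u_i=\rho^{-|i|}\Pr(\text{trial at }i),\qquad u_i'=\gamma^{-|i|}\,\mathbb E\big[\beta^\tau\mathbf 1\{\text{trial at }i\}\big].$$

A trial at $i$ needs $\tau\ge|i|$, so $u_i'\le u_i$. The process $\rho^{-t}\mathbf 1\{\text{the episode reaches step }t\}$ is a nonnegative supermartingale. Optional stopping gives $\sum_iu_i\le1$.

The expected return under $\theta$ is $\varepsilon\zeta_\theta u'_{i_\theta}$.

Let $\mathbb P_0$ be the law of the interaction when every trial has mean zero, with the same distribution of worlds. A $\pm1$ variable of mean $\Delta$ has KL divergence at most $\Delta^2$ from a fair sign. The conditional KL divergence of one episode under $\theta$ from that under $\mathbb P_0$ is therefore at most

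$$\rho^{|i|}u_i\Delta_i^2=\frac{\varepsilon^2u_i}{\Omega p_i},\qquad\text{where }i=i_\theta.\tag{C.2}$$

**Undetected candidates.** Let $\mathcal L_\theta$ be the likelihood ratio of the past under $\theta$ against $\mathbb P_0$. Call $\theta$ *detected* once this ratio has exceeded $\sqrt N$ at the end of some episode. At the start of an episode, put

$$\omega_\theta=\frac{\mathcal L_\theta}{N}\mathbf 1\{\theta\text{ is undetected}\}.$$

Then $\mathbb E_0\sum_\theta\omega_\theta\le1$ and $\omega_\theta\le N^{-1/2}$. Hence $\mathbb E_0\|\omega\|_2^2\le N^{-1/2}$.

The new sites and signs are independent of $\omega$. Define

$$m_i=\sum_\theta\omega_\theta\mathbf 1\{i_\theta=i\},\qquad w_i=\sum_\theta\omega_\theta\zeta_\theta\mathbf 1\{i_\theta=i\}.$$

Given the past, $\sum_iw_i^2$ has mean $\|\omega\|_2^2$. The variable $m_i$ has mean $p_i\sum_\theta\omega_\theta$ and variance at most $p_i\|\omega\|_2^2$. Bounding maxima by Euclidean norms and using (C.1), we get

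$$\mathbb E_0\max_i|w_i|\le N^{-1/4}\le\frac1{16},\qquad\mathbb E_0\max_i\frac{m_i}{p_i}\le1+\Big(N^{-1/2}\sum_i\frac1{p_i}\Big)^{1/2}\le2.\tag{C.3}$$

By change of measure, the event that $\theta^*$ is undetected contributes

$$\varepsilon\,\mathbb E_0\sum_iu_i'w_i\le\varepsilon/16$$

to the expected return of the episode.

**Detection is unlikely.** For each $\theta$, stop the interaction when $\theta$ is detected, or after $T$ episodes. By the chain rule, (C.2) and (C.3), the KL divergence of this stopped law from its counterpart under $\mathbb P_0$, averaged over $\theta$, is at most $2T\varepsilon^2/\Omega$.

The maximal inequality for nonnegative martingales gives $\mathbb P_0(\theta\text{ is detected})\le N^{-1/2}$. Binary KL divergence satisfies $\mathrm{kl}(a\|b)\ge a\log(1/b)-\log2$. Data processing therefore yields

$$\Pr(\theta^*\text{ is detected})\le\frac{4T\varepsilon^2/\Omega+2\log2}{\log N}\le\frac3{16}.$$

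The conditional expected return of an episode never exceeds $\varepsilon$. So its unconditional expected return is at most $\varepsilon/16+3\varepsilon/16=\varepsilon/4$. The regret averaged over $\theta^*$ is at least $3\varepsilon T/16$, which implies the stated bound. □

### C.2. Proof of Theorem 1

The upper bound follows from Theorem 3 by choosing a nearly optimal radius in (1). The case $r=-1$ is the trivial bound $2T$.

For the lower bound, put $a_r=\sqrt{AZ_rT\log N}$. Let $r_*\ge-1$ be the least integer with $a_{r_*+1}\ge T\gamma^{r_*+1}$.

We first check the hypothesis of Theorem 5. If $r_*\ge0$, then $a_{r_*}<T\gamma^{r_*}$, so $AZ_{r_*}\le T\gamma^{2r_*}$. Since $z\ge\gamma^2$ and $b_rz^r\le Z_r$, it follows that

$$z^{-r_*}\le\gamma^{-2r_*}\le T,\qquad Ab_{r_*}\le T.$$

Also $b_{r+1}\le(K+1)b_r\le Ab_r$ and $z\ge1/4$. Hence, for $0\le r\le r_*+1$,

$$(Ab_r)^4z^{-2r}\le16A^4T^6\le N.$$

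The same holds when $r_*=-1$.

Apply Theorem 5 at radius $r_*+1$, and also at $r_*$ if it is nonnegative. This gives

$$\mathrm{Reg}^*(N,T)\ge\tfrac1{50}\sqrt{1-K/A}\,\max\{a_{r_*},T\gamma^{r_*+1}\}.$$

The maximum is at least $\Phi(\log N)/2$. □

### C.3. Proof of Corollary 1

For the lower bound, take $N=\lfloor(d-1)/(A-K)\rfloor$. Then $N\ge2^{16}(AT)^6$ and $\log N\ge\frac12\log d$. The radii used in Section C.2 satisfy $r+1\le2T/(1-\gamma)$, so the hard models have weights at most $B$.

For the upper bound, restrict attention to $r\le\lceil\log T/(1-\gamma)\rceil$. This changes (1) by at most one. Round all weights toward zero to multiples of $\eta=1/(k\Lambda T^2)$. The rounded class has

$$\log N\le Ak\big(\log d+K\log(2B/\eta+2)\big)=O_{A,k}(\log d).$$

Rounding changes each effect distribution by at most $k\eta$ in total variation, and each value by at most $2k\eta/(1-\gamma)\le2/T^2$.

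Run Algorithms 1 and 2 on the rounded class. Compare the interaction with one in which the recorded steps follow the rounded true model. The proof of Theorem 3 uses only the law of the records, so it bounds the regret of this second interaction, measured in the rounded model. By (5), the two interactions can be coupled to agree with probability at least $1-T\Lambda k\eta=1-1/T$. Their regrets differ by $O(1)$, which is absorbed because $\Phi(\log d)\ge1$. □

## References

[1] T.T. Nguyen, T. Silander, Z. Li, T.-Y. Leong, Scalable transfer learning in heterogeneous, dynamic environments, Artif. Intell. 247 (2017) 70–94.

[2] B.R. Leffler, M.L. Littman, T. Edmunds, Efficient reinforcement learning with relocatable action models, in: AAAI, 2007.

[3] B. Hao, T. Lattimore, C. Szepesvári, M. Wang, Online sparse reinforcement learning, in: AISTATS, 2021.

[4] O. Levy, A. Cohen, A. Cassel, Y. Mansour, Efficient rate optimal regret for adversarial contextual MDPs using online function approximation, in: ICML, 2023.

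[5] J. Kivinen, M.K. Warmuth, Exponentiated gradient versus gradient descent for linear predictors, Inf. Comput. 132 (1997) 1–63.

[6] M. Gromov, Groups of polynomial growth and expanding maps, Publ. Math. IHÉS 53 (1981) 53–78.

[7] J.A. Wolf, Growth of finitely generated solvable groups and curvature of Riemannian manifolds, J. Differ. Geom. 2 (1968) 421–446.

[8] A.L. Strehl, C. Diuk, M.L. Littman, Efficient structure learning in factored-state MDPs, in: AAAI, 2007.

[9] C. Diuk, L. Li, B.R. Leffler, The adaptive k-meteorologists problem and its application to structure learning and feature selection in reinforcement learning, in: ICML, 2009.

[10] A. Rosenberg, Y. Mansour, Oracle-efficient regret minimization in factored MDPs with unknown structure, in: NeurIPS, 2021.

[11] T. Hwang, M. Oh, Model-based reinforcement learning with multinomial logistic function approximation, in: AAAI, 2023.

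[12] P. Boudart, P. Gaillard, A. Rudi, Minimax optimal variance-aware regret bounds for multinomial logistic MDPs, arXiv:2605.19768, 2026.

[13] N. Golowich, A. Moitra, D. Rohatgi, Exploring and learning in sparse linear MDPs without computationally intractable oracles, in: STOC, 2024.

[14] N. Abe, P.M. Long, Associative reinforcement learning using linear probabilistic concepts, in: ICML, 1999.

[15] D.J. Foster, A. Rakhlin, Beyond UCB: optimal and efficient contextual bandits with regression oracles, in: ICML, 2020.

[16] D.J. Foster, S.M. Kakade, J. Qian, A. Rakhlin, The statistical complexity of interactive decision making, arXiv:2112.13487, 2021.

[17] O. Levy, A. Rosenberg, A. Cohen, Y. Mansour, Near-optimal regret for policy optimization in contextual MDPs with general offline function approximation, arXiv:2602.13706, 2026.

[18] Towards minimax optimal regret bounds for stochastic contextual MDPs, arXiv:2612.39355, 2026.

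[19] T. Xie, D.J. Foster, Y. Bai, N. Jiang, S.M. Kakade, The role of coverage in online reinforcement learning, in: ICLR, 2023.

[20] Z. Wang, D. Zhou, J.C.S. Lui, W. Sun, Model-based RL as a minimalist approach to horizon-free and second-order bounds, in: ICLR, 2025.

[21] S. Bubeck, R. Munos, Open loop optimistic planning, in: COLT, 2010.

[22] E. Leurent, O.-A. Maillard, Monte-Carlo graph search: the value of merging similar states, in: ACML, 2020.

[23] R. Lyons, Y. Peres, Probability on Trees and Networks, Cambridge University Press, 2016.

[24] M.G. Azar, R. Munos, H.J. Kappen, Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model, Mach. Learn. 91 (2013) 325–349.

[25] J. Jacod, A.N. Shiryaev, Limit Theorems for Stochastic Processes, 2nd ed., Springer, 2003.

[26] D. Hsu, S. Sabato, Loss minimization and parameter estimation with heavy tails, J. Mach. Learn. Res. 17 (2016).

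[27] T. Zhang, From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation, Ann. Stat. 34 (2006) 2180–2210.

[28] A. Agarwal, M. Dudík, S. Kale, J. Langford, R.E. Schapire, Contextual bandit learning with predictable rewards, in: AISTATS, 2012.

[29] T.V. Marinov, J. Zimmert, The Pareto frontier of model selection for general contextual bandits, in: NeurIPS, 2021.

[30] N. Cesa-Bianchi, G. Lugosi, Prediction, Learning, and Games, Cambridge University Press, 2006.
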